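# LARGE DEVIATIONS FOR EMPIRICAL PROCESSES OF MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

> Let $(X_n)$ be a Markov chain on a standard Borel space with invariant law $\mu$. Suppose that, from $\mu$-almost every starting point, its empirical measures satisfy the large deviation principle in the $\tau$-topology with a common good rate function. Given a countable, uniformly bounded class $\mathfrak F$, we prove that the principle holds from these points in $\ell_\infty(\mathfrak F)$, with a good rate function, if and only if the stationary chain obeys the weak law of large numbers uniformly on $\mathfrak F$. This extends a theorem of Wu for independent variables. Every such class that is Glivenko–Cantelli for $\mu$ is covered, and the assumption on the chain is necessary for that conclusion. Unbounded classes are treated under an exponential condition on their envelope.

*Key words and phrases.* Large deviations, Markov chains, empirical processes, Glivenko–Cantelli classes, $\tau$-topology.

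## 1. Introduction and main results.

Let $(X_n)_{n\ge0}$ be a Markov chain on a standard Borel space $(E,\mathscr E)$, with transition kernel $P$ and invariant probability $\mu$. We write $\mathbb P_\beta$ for its law when $X_0$ has law $\beta$, and $\mathbb P_x$ when $\beta=\delta_x$. The empirical measures

$$L_n:=\frac1n\sum_{k=1}^n\delta_{X_k}$$

take values in the space $M_1(E)$ of probability measures. We give this space the $\tau$-topology and the $\sigma$-field generated by the maps $\nu\mapsto\nu(f)$, $f$ bounded and measurable.

Let $\mathfrak F$ be a class of measurable functions such that

$$\mathfrak F\text{ is countable and }0\le f\le1\text{ for every }f\in\mathfrak F.\tag{H1}$$

A measure $\nu$ defines the element $\nu^{\mathfrak F}=(\nu(f))_{f\in\mathfrak F}$ of the space $\ell_\infty(\mathfrak F)$, whose sup norm we denote by $\|\cdot\|_{\mathfrak F}$. We study the large deviation principle (LDP) for $L_n^{\mathfrak F}$. The speed is always $1/n$, and a rate function is *good* if its level sets are compact. In $\ell_\infty(\mathfrak F)$, upper bounds refer to outer probability and lower bounds to inner probability.

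For i.i.d. variables the question was settled by Wu [21, Theorem 1]: the LDP holds, with the good rate function inherited from Sanov's theorem, exactly when $\mathfrak F$ is totally bounded in $L^2(\mu)$ and $\|L_n-\mu\|_{\mathfrak F}\to0$ in probability. Dembo and Zajic [9] obtained the sample path version, and Arcones [1] gave necessary and sufficient conditions for unbounded classes. These results concern independent variables.

For dependent variables, uniform laws of large numbers are in Levental [17] and in Nobel and Dembo [18]. Moderate deviations for Markov chains are obtained by regeneration in de Acosta and Chen [8] and, in $\ell_\infty(\mathfrak F)$, in Djellout and Guillin [11]. Regeneration does not reduce large deviations to Wu's theorem in the same way, since return times lack exponential moments of all orders even for two-state chains.

At the large deviation scale, what is available for chains is the counterpart of Sanov's theorem. It goes back to Donsker and Varadhan [12]. For the $\tau$-topology see Bolthausen [3], de Acosta [7], Wu [22] and Kontoyiannis and Meyn [15]; products of empirical measures are treated by Eichelsbacher and Schmock [13]. We know of no earlier characterization of the LDP in $\ell_\infty(\mathfrak F)$ for Markov chains.

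Our only assumption on the chain is that this counterpart holds.

**(H2)** *There is a good rate function $J$ on $M_1(E)$ such that, for $\mu$-almost every $x$, $\mathbb P_x(L_n\in\cdot)$ satisfies the LDP with rate function $J$.*

An initial law $\beta$ is called *admissible* if $\mathbb P_\beta(L_n\in\cdot)$ satisfies the LDP with this same $J$.

A countable class $\mathfrak G$ with $\lambda$-integrable envelope is called *$\lambda$-Glivenko–Cantelli* ($\lambda$-GC) if

$$\mathbb E\Big\|\frac1k\sum_{j=1}^k\delta_{Y_j^*}-\lambda\Big\|_{\mathfrak G}\longrightarrow0,$$

where the $Y_j^*$ are i.i.d. with law $\lambda$. Thus this term always refers to independent sampling. Let $\mu_N$ be the law of $(X_0,\dots,X_N)$ under $\mathbb P_\mu$. For $N\ge2$, define a function on $E^{N+1}$ by

$$D_Nf:=\sum_{k=1}^{N-1}f(X_k)-\mathbb E_\mu\Big[\sum_{k=1}^{N-1}f(X_k)\,\Big|\,X_0,X_N\Big].\tag{1.1}$$

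**THEOREM 1.** *Assume (H1) and (H2), and let $\beta$ be admissible. Then the three conditions below are equivalent.*

(i) *$\mathbb P_\beta(L_n^{\mathfrak F}\in\cdot)$ satisfies the LDP on $\ell_\infty(\mathfrak F)$ with some good rate function.*

(ii) *For every $N\ge2$, the class $\{D_Nf:f\in\mathfrak F\}$ is $\mu_N$-GC.*

(iii) *$\|L_n-\mu\|_{\mathfrak F}\to0$ in $\mathbb P_\mu$-probability.*

*When they are satisfied, (i) holds with the rate function*

$$J_{\mathfrak F}(F)=\inf\{J(\nu):\nu\in M_1(E),\ \nu^{\mathfrak F}=F\}.\tag{1.2}$$

The next theorem shows that (H2) describes exactly the chains for which the LDP holds over all Glivenko–Cantelli classes.

**THEOREM 2.** *Let $E_0\in\mathscr E$ with $\mu(E_0)=1$. Then the two conditions below are equivalent.*

(i) *(H2) holds, and $\delta_x$ is admissible for every $x\in E_0$.*

(ii) *For each $\mu$-GC class $\mathfrak F$ satisfying (H1), there is a good rate function with which $\mathbb P_x(L_n^{\mathfrak F}\in\cdot)$ satisfies the LDP on $\ell_\infty(\mathfrak F)$ for every $x\in E_0$.*

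For kernels with densities, the criterion on $\mathfrak F$ does not involve the kernel at all.

**COROLLARY 3.** *Assume (H1) and (H2). If $\mathfrak F$ is $\mu$-GC, the conditions of Theorem 1 hold. If $P(x,\cdot)\ll\mu$ for $\mu$-almost every $x$, the converse is also true.*

**REMARKS.**

(i) When $P(x,\cdot)=\mu$, (H2) is Sanov's theorem and we recover the equivalence in [21] between the LDP and the law of large numbers. A general measurable space is reduced to a standard one by the map $x\mapsto(f(x))_{f\in\mathfrak F}$. In this case total boundedness is a known consequence of the law of large numbers (see Talagrand [19] and Lemma 1(c) below).

(ii) For general chains, neither total boundedness nor the $\mu$-GC property is necessary for the LDP. See Example 1.

(iii) We assume no mixing rate, minorization or aperiodicity. However, (H2) cannot be replaced by the LDP under $\mathbb P_\mu$ alone, even for a reversible, hypercontractive chain satisfying Doeblin's condition. See Example 2.

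(iv) If $\mathfrak F$ has finite bracketing numbers in $L^1(\mu)$, the LDP follows quickly from (H2). By van Handel [20], this covers the universal Glivenko–Cantelli classes. The difficulty in Theorem 1 lies with the remaining classes.

(v) Unbounded classes are the subject of Section 3.

## 2. Proofs of the main results.

As in [21], we approximate $\mathfrak F$ by finite classes up to superexponentially small probabilities. Two arguments take the place of the isoperimetric inequality used there. Lemma 4 compares the chain with an independent sample. Lemma 5 shows that long averages of the functions in $\mathfrak F$ are close to a Glivenko–Cantelli class, even when $\mathfrak F$ is not one.

Put $U=\sup_{f\in\mathfrak F}|f|$. In Lemmas 1–6, in the implications (i) ⇒ (iii) ⇒ (ii) and in Corollary 3, the bound in (H1) is used only through the fact that $U$ is finite and $\mu$-integrable.

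We first collect the facts about independent samples that we need.

**LEMMA 1.** *All classes below are countable.*

(a) *Let $\{g_f\}$ and $\{g_f'\}$ be $\lambda$-GC. Then so are $\{g_f+g_f'\}$, $\{|g_f-g_{f'}|\}$, $\{\kappa g_f\}$ for a fixed bounded function $\kappa$, and the class of conditional expectations of the $g_f$ given a fixed $\sigma$-field.*

(b) *Let $\rho$ be a probability on a standard Borel space. Suppose that $|\phi_f|\le\phi$ and $\iint\phi(z)|\vartheta(y,z)|\,\lambda(dy)\rho(dz)<\infty$. Then the functions $y\mapsto\int\phi_f(z)\vartheta(y,z)\rho(dz)$ form a $\lambda$-GC class.*

(c) *A uniformly bounded $\lambda$-GC class is totally bounded in $L^1(\lambda)$.*

(d) *If $Z=\sup_h\sum_{j\le k}h(Y_j^*)$, where the functions $h$ take values in $[0,1]$, then $\log\mathbb Ee^{\theta Z}\le(e^\theta-1)\mathbb EZ$ for $\theta\ge0$.*

PROOF. Part (a) follows from symmetrization and the contraction principles [16, Lemma 6.3, Theorems 4.4 and 4.12], and from Jensen's inequality. Part (b) is the law of large numbers in the separable space $L^1(\rho)$ [16, Corollary 7.10], applied to $y\mapsto\phi\,\vartheta(y,\cdot)$.

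For (c), use (a) to find a finite sample whose empirical $L^1$ distance approximates the $L^1(\lambda)$ distance within $\eta$, uniformly on the class. Bounded subsets of a finite-dimensional space are totally bounded, and (c) follows. Part (d) is the inequality for self-bounding functions [5, Theorem 6.12]. □

A sequence of events $A_n$ is *$a$-negligible* if $\limsup n^{-1}\log\mathbb P(A_n)\le-a$, for the initial law under consideration. Finite unions of such sequences are again $a$-negligible. Set

$$q_\beta(n,\varepsilon,\delta):=\sup_{A:\ \mu(A)<\delta}\mathbb P_\beta\big(L_n(A)\ge\varepsilon\big).\tag{2.1}$$

We call $\beta$ *regular* if for all $\varepsilon,a>0$ there is $\delta>0$ such that $q_\beta(n,\varepsilon,\delta)\le e^{-an}$ for all large $n$. A point $x$ is regular if $\delta_x$ is. These definitions apply to any chain with a given invariant law.

**LEMMA 2.** *Assume (H2).*

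(a) *The stationary chain is ergodic, and every admissible law is regular.*

(b) *If $\beta$ is regular, a shift-invariant event of $\mathbb P_\mu$-probability one has $\mathbb P_\beta$-probability one.*

(c) *As $s\to\infty$,*
$$b_s:=\int\Big\|\frac1s\sum_{r=1}^sP^r(x,\cdot)-\mu\Big\|_{TV}\,\mu(dx)\longrightarrow0.$$

(d) *Let $\sigma_R$ be the mass of the part of the $\mathbb P_\mu$-law of $(X_0,X_R)$ which is singular to $\mu\otimes\mu$. Then $\inf_{R\ge1}\sigma_R=0$.*

PROOF. (a) Suppose that $P1_A=1_A$ a.e. For almost every $x$ we then have $L_n(A)=1_A(x)$ for all $n$, $\mathbb P_x$-a.s. If $0<\mu(A)<1$, the lower bound of the LDP gives $J=\infty$ on both open sets $\{\nu(A)<1\}$ and $\{\nu(A)>0\}$. This is impossible, so the chain is ergodic. The same argument for a null set $A$ shows that $J(\nu)<\infty$ implies $\nu\ll\mu$.

Suppose that an admissible $\beta$ is not regular. Then there are $\varepsilon,a>0$, integers $n_j\ge j$ and sets $A_j$ with

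$$\mu(A_j)<2^{-j},\qquad\mathbb P_\beta(L_{n_j}(A_j)\ge\varepsilon)>e^{-an_j}.$$

Put $B_l=\bigcup_{j\ge l}A_j$. By the upper bound, the decreasing compact sets $\{J\le a\}\cap\{\nu(B_l)\ge\varepsilon\}$ are nonempty. A measure in their intersection has finite rate and charges the $\mu$-null set $\bigcap_lB_l$. This is a contradiction.

(b) Let $A$ be a $\mu$-null set carrying the singular parts of all the measures $\beta P^r$. Regularity gives $n^{-1}\sum_{r\le n}\beta P^r(A)=\mathbb E_\beta L_n(A)\to0$. Thus, for each $\varepsilon>0$, some $\beta P^R$ has a singular part of mass less than $\varepsilon$. By the Markov property at time $R$, the event in question has $\mathbb P_\beta$-probability at least $1-\varepsilon$.

(c) Apply the mean ergodic theorem in $L^1(\mu)$ to the density of the absolutely continuous part of the measure $\beta P^R$ just found. Since $\varepsilon$ is arbitrary, $s^{-1}\sum_{r\le s}\beta P^r\to\mu$ in total variation for every regular $\beta$. Take $\beta=\delta_x$ and use dominated convergence.

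(d) Let $A\subset E^2$ be a $\mu\otimes\mu$-null set carrying all these singular parts. For almost every $x$, the section $A_x$ is $\mu$-null and $x$ is regular. Hence

$$\frac1n\sum_{R=1}^n\sigma_R=\int\mathbb E_xL_n(A_x)\,\mu(dx)\longrightarrow0.\qquad\square$$

For $m\ge1$, the windows $Y_i=(X_i,\dots,X_{i+m})$ form a Markov chain with invariant law $\mu_m$. We write $L_n^Y=n^{-1}\sum_{i=1}^n\delta_{Y_i}$.

**LEMMA 3.** *If $\beta$ is regular for $X$, the $\mathbb P_\beta$-law of $Y_0$ is regular for $Y$. Under (H2), $\mu_m$-almost every point is regular for $Y$.*

PROOF. Let $\delta<1$ and $\mu_m(A)<\delta^2$. The set $B=\{x:\mathbb P_x(Y_0\in A)\ge\delta\}$ has $\mu(B)<\delta$. The event $\{X_i\notin B,\ Y_i\in A\}$ is determined at time $i+m$, and its conditional probability at time $i$ is at most $\delta$. Any set of at least $\varepsilon n$ indices contains at least $\varepsilon n/m$ indices which are congruent modulo $m$. A union bound over sets of indices therefore gives

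$$\mathbb P_\beta(L_n^Y(A)\ge2\varepsilon)\le q_\beta(n,\varepsilon,\delta)+2^n\delta^{\varepsilon n/m}.$$

This proves the first assertion. If $Y_0=(w_0,\dots,w_m)$, then $(Y_{m+i})_{i\ge0}$ is the window process of the chain started at $w_m$. A shift by $m$ steps changes $L_n^Y(A)$ by at most $m/n$, so the second assertion follows from the first and Lemma 2(a). □

The next lemma carries the Glivenko–Cantelli property over to the chain at the large deviation scale. Its proof selects one observation from each of $k$ long blocks and averages over the selections, an idea going back to Hoeffding's treatment of $U$-statistics [14]. It is essential that the parameters $r$ and $\theta$ are chosen before $k$.

**LEMMA 4.** *Let $(Y_n)$ be a Markov chain on a standard Borel space with invariant law $\lambda$. Suppose that its initial law and $\lambda$-almost every point are regular. Let $\{g_f:f\in\mathfrak F\}$ be a uniformly bounded $\lambda$-GC class. Then, for all $\varepsilon,a>0$, there is a map $p:\mathfrak F\to\mathfrak F$ with finite range such that the events*

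$$\Big\{\sup_fL_n^Y\big(|g_f-g_{p(f)}|\big)>\varepsilon\Big\}$$

*are $a$-negligible.*

PROOF. We may assume $0\le g_f\le1$ and $\varepsilon<1$. It is enough to obtain the conclusion with $6\varepsilon$ in place of $\varepsilon$.

*Step 1. Choice of parameters.* With $q$ defined by (2.1) for the chain $Y$, put

$$G_r=\{y:\ q_{\delta_y}(l,\varepsilon,1/r)\le e^{-al/\varepsilon}\text{ for all }l\ge r\}.$$

These sets are measurable. Indeed, the supremum in (2.1) may be restricted to a countable generating algebra, because any measurable set can be approximated by members of the algebra simultaneously for $\lambda$ and for the laws of $Y_1,\dots,Y_l$.

The $G_r$ increase to a set of full measure. Since the initial law is regular, we can fix $r$ so that, with $G=G_r$,

$$\{L_n^Y(G^c)\ge\varepsilon\}\text{ is }a\text{-negligible}.\tag{2.2}$$

Choose $\theta>0$ with $e^{-\theta\varepsilon}<1/r$. By Lemma 1(c), there is a map $p$ with finite range such that the functions $h_f=|g_f-g_{p(f)}|$ satisfy

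$$\lambda(h_f)\le\frac{\varepsilon\theta}{2(e^\theta-1)}.$$

The class $\{h_f\}$ is $\lambda$-GC. By Lemma 1(d), there is therefore an integer $k$ for which the function $v_k(y_1,\dots,y_k)=\sup_f\sum_{j\le k}h_f(y_j)$ satisfies

$$\frac1\theta\log\int e^{\theta v_k}\,d\lambda^{\otimes k}\le\varepsilon k.\tag{2.3}$$

*Step 2. Exceptional sets.* For $j=k,\dots,1$, define

$$v_{j-1}(y_1,\dots,y_{j-1})=\frac1\theta\log\int e^{\theta v_j(y_1,\dots,y_{j-1},y)}\lambda(dy)$$

and

$$B_j(y_1,\dots,y_{j-1})=\{y:\ v_j(y_1,\dots,y_{j-1},y)>v_{j-1}(y_1,\dots,y_{j-1})+\varepsilon\}.$$

Markov's inequality gives $\lambda(B_j)\le e^{-\theta\varepsilon}<1/r$. Each $v_j$ changes by at most one when one of its variables is changed, so $v_j\le v_{j-1}+1$. Also $v_0\le\varepsilon k$, by (2.3). Summing the increments, we obtain at every point

$$v_k(y_1,\dots,y_k)\le2\varepsilon k+\sum_{j=1}^k1_{B_j(y_1,\dots,y_{j-1})}(y_j).\tag{2.4}$$

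*Step 3. Averaging over selections.* Let $l\ge r$ and $I_j=\{(j-1)l+1,\dots,jl\}$. For $\mathbf i=(i_1,\dots,i_k)\in I_1\times\dots\times I_k$, put

$$Z_j(\mathbf i)=\#\{i\in I_j:\ Y_i\in B_j(Y_{i_1},\dots,Y_{i_{j-1}})\}.$$

The measure $L_{kl}^Y$ is the average over $\mathbf i$ of $k^{-1}\sum_j\delta_{Y_{i_j}}$. The $j$th exceptional set does not depend on $i_j,\dots,i_k$. Averaging (2.4) thus gives

$$\sup_fL_{kl}^Y(h_f)\le2\varepsilon+\frac1{l^k}\sum_{\mathbf i}\frac1{kl}\sum_{j=1}^kZ_j(\mathbf i).\tag{2.5}$$

Fix $\mathbf i$. Let $\Gamma_j(\mathbf i)$ be the event that the chain visits $G$ during $I_j$ and that, after the first such visit and within $I_j$, it makes at least $\varepsilon l$ visits to $B_j(Y_{i_1},\dots,Y_{i_{j-1}})$. Then

$$Z_j(\mathbf i)\le\#\{i\in I_j:Y_i\notin G\}+1+\varepsilon l+l\,1_{\Gamma_j(\mathbf i)}.\tag{2.6}$$

The event $\Gamma_j(\mathbf i)$ is determined at time $jl$. The exceptional set in its definition is determined at time $(j-1)l$ and has $\lambda$-measure less than $1/r$. By the Markov property at the first visit to $G$, the conditional probability of $\Gamma_j(\mathbf i)$ at time $(j-1)l$ is at most $e^{-al/\varepsilon}$.

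Consequently, the probability that at least $\varepsilon k$ of the events $\Gamma_1(\mathbf i),\dots,\Gamma_k(\mathbf i)$ occur is at most $2^ke^{-akl}$. There are $l^k$ choices of $\mathbf i$. By (2.5) and (2.6), outside an event of probability at most $(2l)^ke^{-akl}$,

$$\sup_fL_{kl}^Y(h_f)\le4\varepsilon+L_{kl}^Y(G^c)+\frac1l.$$

Take $l=\lfloor n/k\rfloor$. The remaining observations contribute at most $k/n$. Since $k$ is fixed, the lemma follows from (2.2). □

For $w=(w_0,\dots,w_m)$, write $\bar f(w)=(m+1)^{-1}\sum_{i=0}^mf(w_i)$.

**LEMMA 5.** *Assume (H2) and condition (ii) of Theorem 1. For each $\delta>0$ there are a set $G\in\mathscr E$ with $\mu(G^c)<\delta$ and a constant $C$ with the following property. For every $m\ge1$ there is a $\mu_m$-GC class $\{g_f:f\in\mathfrak F\}$ such that*

$$|g_f(w)-\bar f(w)|\le\frac C{m+1}\quad\text{if }w_0,w_m\in G,\qquad g_f(w)=0\quad\text{otherwise}.\tag{2.7}$$

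PROOF. We work with the two-sided stationary chain. By Lemma 2(d), choose $R$ with $\sigma_R<\delta/8$. Let $S\subset E^2$ be a set of probability $1-\sigma_R$ for $(X_0,X_R)$, on which the law of this pair is absolutely continuous with respect to $\mu\otimes\mu$. Define

$$A^-=\Big\{(X_{-R},X_0)\in S,\ \sum_{-R<i<0}U(X_i)\le K\Big\},$$

$$A^+=\Big\{(X_m,X_{m+R})\in S,\ \sum_{m<i<m+R}U(X_i)\le K\Big\},$$

where $K$ is so large that both events have probability greater than $1-\delta/4$. Put

$$\alpha^-(x)=\mathbb P(A^-\mid X_0=x),\qquad\alpha^+(x)=\mathbb P(A^+\mid X_m=x),$$

and $G=\{\alpha^-\ge\tfrac12,\ \alpha^+\ge\tfrac12\}$. Then $\mu(G^c)<\delta$ by Markov's inequality. None of $R$, $K$, $\alpha^\pm$, $G$ depends on $m$.

Let $W=(X_0,\dots,X_m)$ and

$$\kappa=\frac{1_{A^-}\,1_{A^+}\,1_G(X_0)\,1_G(X_m)}{\alpha^-(X_0)\,\alpha^+(X_m)},$$

with $0/0=0$. Then $0\le\kappa\le4$. The parts of the path before time $0$ and after time $m$ are conditionally independent given $W$, so $\mathbb E[\kappa\mid W]=1_G(X_0)1_G(X_m)$. Define

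$$g_f(W)=\frac1{m+1}\,\mathbb E\Big[\kappa\sum_{-R<i<m+R}f(X_i)\,\Big|\,W\Big].$$

Then (2.7) holds almost everywhere with $C=2K$. Since $\mathfrak F$ is countable, a change on one null set makes it hold everywhere.

It remains to check the GC property. Put $N=m+2R$. The path $(X_{-R},\dots,X_{m+R})$ has law $\mu_N$, and by (1.1)

$$(m+1)\,g_f(W)=\mathbb E[\kappa\,D_Nf\mid W]+\mathbb E[\kappa\,\phi_f(X_{-R},X_{m+R})\mid W].\tag{2.8}$$

Here $\phi_f$ is the conditional expectation appearing in (1.1). It satisfies $|\phi_f|\le\phi_U$, where $\phi_U$ is defined in the same way from $U$.

The first terms on the right of (2.8) form a GC class, by (ii) and Lemma 1(a).

For the second terms, recall that $X_{-R}$ and $X_{m+R}$ are conditionally independent given $W$. Their conditional laws, restricted to $A^-$ and to $A^+$ respectively, are almost surely absolutely continuous with respect to $\mu$, by the choice of $S$. Hence the law of $(W,X_{-R},X_{m+R})$, weighted by $\kappa$, has a density $\vartheta$ with respect to $\mu_m\otimes\mu\otimes\mu$. The second term in (2.8) is therefore

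$$\iint\phi_f(z,z')\,\vartheta(W,z,z')\,\mu(dz)\mu(dz').$$

Moreover $\mathbb E[\kappa\phi_U]\le4N\mu(U)<\infty$. By Lemma 1(b), these terms form a GC class too. □

The last lemma is the usual approximate contraction principle (compare [10, Theorem 4.2.23] and the proof of Theorem 1 in [21]). We prove it in the form needed for a nonseparable space.

**LEMMA 6.** *Let $\beta$ be admissible, and suppose that $\nu(U)<\infty$ whenever $J(\nu)<\infty$. Suppose also that for all $\varepsilon,a>0$ there is a map $f\mapsto t_f$ from $\mathfrak F$ into a finite set of bounded measurable functions such that*

$$\Big\{\sup_f|L_n(f-t_f)|>\varepsilon\Big\}\text{ is }a\text{-negligible under }\mathbb P_\beta,\tag{2.9}$$

$$\sup_f|\nu(f-t_f)|\le\varepsilon\quad\text{whenever }J(\nu)<a.\tag{2.10}$$

*Then $J_{\mathfrak F}$ is good, and $\mathbb P_\beta(L_n^{\mathfrak F}\in\cdot)$ satisfies the LDP with this rate function.*

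PROOF. The map $\Pi\nu=(\nu(t_f))_{f\in\mathfrak F}$ is a continuous function of finitely many integrals, with values in $\ell_\infty(\mathfrak F)$. By (2.10), $\nu\mapsto\nu^{\mathfrak F}$ is a uniform limit of such maps on each level set of $J$, and is therefore continuous there. It follows that $\{J_{\mathfrak F}\le b\}$ is the image of $\{J\le b\}$, and is compact.

Let $\mathbf C$ be closed and $0\le b<\inf_{\mathbf C}J_{\mathfrak F}$. Choose $a>b$, and choose $\varepsilon$ so that $2\varepsilon$ is less than the distance from $\mathbf C$ to $\{J_{\mathfrak F}\le b\}$. Outside the events in (2.9), $L_n^{\mathfrak F}\in\mathbf C$ implies that $L_n$ lies in the closed measurable set $\{\nu:d(\Pi\nu,\mathbf C)\le\varepsilon\}$. On this set $J>b$, by (2.10). This gives the upper bound.

If $J(\nu)<a$, then

$$\mathbb P_\beta(\|L_n-\nu\|_{\mathfrak F}\le3\varepsilon)\ge\mathbb P_\beta(\|\Pi L_n-\Pi\nu\|_{\mathfrak F}<\varepsilon)-\mathbb P_\beta\Big(\sup_f|L_n(f-t_f)|>\varepsilon\Big).$$

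The first term is at least $e^{-nJ(\nu)-o(n)}$ and the second is at most $e^{-na+o(n)}$. This gives the lower bound. □

**PROOF OF THEOREM 1.** (i) ⇒ (iii). By Kingman's subadditive ergodic theorem and Lemma 2(a), $\|L_n-\mu\|_{\mathfrak F}$ converges $\mathbb P_\mu$-a.s. to a constant $c$. By Birkhoff's theorem, $L_n(f)\to\mu(f)$ a.s. for each $f$. Lemma 2(b) shows that both statements also hold under $\mathbb P_\beta$.

Let $I$ be the good rate function in (i), and cover $\{I\le1\}$ by open $\varepsilon$-balls with centers $F_1,\dots,F_d$. By the upper bound, $L_n^{\mathfrak F}$ lies in one of these balls with probability tending to one. Choose a finite $\mathfrak F_0\subset\mathfrak F$ such that

$$\|F_i-\mu^{\mathfrak F}\|_{\mathfrak F}\le\|F_i-\mu^{\mathfrak F}\|_{\mathfrak F_0}+\varepsilon,\qquad i=1,\dots,d.$$

With probability tending to one, $\|L_n-\mu\|_{\mathfrak F}\le\|L_n-\mu\|_{\mathfrak F_0}+3\varepsilon$. Hence $c\le3\varepsilon$, and so $c=0$.

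(iii) ⇒ (ii). We work under $\mathbb P_\mu$. By uniform integrability, (iii) also holds in mean. Fix $N\ge2$ and $s\ge1$. Let $\zeta_1,\zeta_2,\dots$ be independent and uniform on $\{1,\dots,s\}$, and independent of the chain. Put

$$T_1=0,\qquad T_{j+1}=T_j+N+\zeta_j,\qquad W_j=(X_{T_j},\dots,X_{T_j+N}).$$

Each $W_j$ has law $\mu_N$. Let $n=k(N+s)$, so that $T_k+N\le n$. Let $\mathscr A$ be generated by the $\zeta_j$ and by the $X_i$, $0\le i\le n$, whose indices lie outside the open intervals $(T_j,T_j+N)$, $j\le k$. By the Markov property,

$$\sum_{j=1}^kD_Nf(W_j)=n(L_n-\mu)(f)-\mathbb E\big[n(L_n-\mu)(f)\mid\mathscr A\big].$$

Jensen's inequality gives, as $k\to\infty$,

$$\frac1k\,\mathbb E\sup_f\Big|\sum_{j=1}^kD_Nf(W_j)\Big|\le2(N+s)\,\mathbb E\|L_n-\mu\|_{\mathfrak F}\longrightarrow0.\tag{2.11}$$

Given $W_1,\dots,W_j$, the path $W_{j+1}$ starts with law $s^{-1}\sum_{r\le s}P^r(X_{T_j+N},\cdot)$. Its conditional law is thus at mean total variation distance at most $b_s$ from $\mu_N$. Successive maximal couplings (Berbee's lemma [2]) produce, on an extended space, i.i.d. paths $W_j^*$ of law $\mu_N$ with $\mathbb P(W_j^*\ne W_j)\le b_s$.

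Let $V$ be the envelope of the $D_Nf$, which is $\mu_N$-integrable. By (2.11), for every $K$,

$$\limsup_{k\to\infty}\frac1k\,\mathbb E\sup_f\Big|\sum_{j=1}^kD_Nf(W_j^*)\Big|\le2Kb_s+2\mu_N(V1_{\{V>K\}}).$$

The left side does not depend on $s$ or $K$. Let $s\to\infty$, using Lemma 2(c), and then let $K\to\infty$. Since $\mu_N(D_Nf)=0$, this proves (ii).

(ii) ⇒ (i). Fix $\varepsilon\in(0,1)$ and $a>0$. As $\beta$ is regular, we can apply Lemma 5 with $\delta$ so small that $\{L_n(G^c)\ge\varepsilon\}$ is $a$-negligible. Choose $m$ with $C\le\varepsilon(m+1)$. The corresponding $g_f$ are bounded by $2$, and

$$|g_f(w)-\bar f(w)|\le\varepsilon+1_{G^c}(w_0)+1_{G^c}(w_m).$$

For the window chain $Y$ we have $|L_n^Y(\bar f)-L_n(f)|\le m/n$. Hence

$$\sup_f|L_n(f)-L_n^Y(g_f)|\le\varepsilon+2L_n(G^c)+\frac{2m}n,$$

which is at most $4\varepsilon$ outside $a$-negligible events.

By Lemma 3, Lemma 4 applies to $Y$ and $\{g_f\}$. It provides a map $p$ with finite range such that

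$$\Big\{\sup_f|L_n(f-p(f))|>9\varepsilon\Big\}\text{ is }a\text{-negligible}.$$

For each $f$, the set $\{\nu:|\nu(f-p(f))|>9\varepsilon\}$ is open. The lower bound of the LDP in $M_1(E)$ shows that $J\ge a$ on it. Thus (2.9) and (2.10) hold with $t_f=p(f)$ and with $9\varepsilon$ in place of $\varepsilon$. Lemma 6 gives (i), with the rate function (1.2). □

**PROOF OF COROLLARY 3.** If $\mathfrak F$ is $\mu$-GC, then the functions $f(X_k)$, $f\in\mathfrak F$, form a $\mu_N$-GC class for each $k\le N$. Lemma 1(a) gives condition (ii) of Theorem 1.

Conversely, suppose that $P(x,\cdot)\ll\mu$ for almost every $x$. Then $\mu_2\ll\mu^{\otimes3}$, so the conditional law of $X_1$ given $(X_0,X_2)$ has a density with respect to $\mu$. By Lemma 1(b), the functions $\mathbb E_\mu[f(X_1)\mid X_0,X_2]$ form a GC class. Adding $D_2f$ shows that (ii) implies the GC property of the functions $f(X_1)$, that is, of $\mathfrak F$. □

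**PROOF OF THEOREM 2.** The implication (i) ⇒ (ii) follows from Corollary 3.

Assume (ii). Finite classes are GC, so all finite-dimensional projections of $L_n$ satisfy the LDP, with rate functions independent of $x\in E_0$. By the Dawson–Gärtner theorem [10, Section 4.6], $L_n$ satisfies the LDP in the compact space of finitely additive probabilities, with the topology of convergence on bounded measurable functions. Its good rate function $J$ does not depend on $x\in E_0$. It suffices to show that $J(\nu)<\infty$ forces $\nu$ to be countably additive, for then the LDP restricts to $M_1(E)$ [10, Lemma 4.1.5].

Let $A_j\downarrow\emptyset$. The class $\mathfrak F=\{1_{A_j}\}$ is $\mu$-GC. Let $I$ be the good rate function provided by (ii). The element $L_n^{\mathfrak F}$ always lies in the closed set of nonincreasing sequences tending to zero. The subsets $\mathbf C_j$ of this set on which the $j$th coordinate is at least $\varepsilon$ are closed and decrease to $\emptyset$. Therefore $\inf_{\mathbf C_j}I\to\infty$, and

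$$\lim_{j\to\infty}\limsup_{n\to\infty}\frac1n\log\mathbb P_x(L_n(A_j)\ge\varepsilon)=-\infty.$$

Apply the lower bound to the open sets $\{\nu(A_j)>\varepsilon\}$. It follows that $\nu(A_j)\le\varepsilon$ for large $j$ whenever $J(\nu)<\infty$. □

We now give the examples announced in Remarks (ii) and (iii).

**EXAMPLE 1.** Let $X_n=(Z_n,Z_{n+1})$, where the $Z_n$ are independent and uniform on $[0,1]$. The stationary sequence is one-dependent, so it satisfies the LDP in the $\tau$-topology [6]. Fixing $X_0$ affects only one term of $L_n$, so (H2) holds. Consider

$$f_A(z,z')=\tfrac12\big(1+1_A(z)-1_A(z')\big),$$

where $A$ runs over the finite unions of dyadic intervals. The sums telescope, and $\|L_n-\mu\|_{\mathfrak F}\le1/(2n)$. Hence the LDP holds. The class is not totally bounded in $L^1(\mu)$, and so it is not $\mu$-GC.

**EXAMPLE 2.** Let $\mu$ be the uniform measure on $E=\{-1,1\}^{\mathbb N}$. Let $Q$ be the kernel which resamples each coordinate independently with probability $1/2$, and put $P(x,\cdot)=\frac12Q(x,\cdot)+\frac12\mu$. This chain is reversible and satisfies Doeblin's condition. By Bonami's inequality [4], $P$ is a contraction from $L^2(\mu)$ to $L^5(\mu)$. By the theorem of Wu [22] on irreducible, uniformly integrable kernels, $\mathbb P_\mu(L_n\in\cdot)$ satisfies the LDP in the $\tau$-topology with a good rate function. The proof of Lemma 2(a) then shows that $\mu$ is a regular initial law.

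Let $\mathfrak F_d$ consist of the indicators of the sets $\{x:(x_1,\dots,x_d)\in C\}$, where $C\subset\{-1,1\}^d$ has at most $d$ elements and $\langle u,v\rangle\ge d^{3/4}$ for all $u,v\in C$. Put $\mathfrak F=\bigcup_d\mathfrak F_d$. Note that $\mu(f)\le d2^{-d}$ on $\mathfrak F_d$.

This class is $\mu$-GC. Indeed, take an independent sample of size $k$ and put $d_k=(10\log k)^2$. The probability that some set with $d\ge d_k$ contains two sample points is at most $k^2\sum_{d\ge d_k}e^{-\sqrt d/2}$, which tends to zero. The sets with $d<d_k$ number $\exp O((\log k)^4)$, and Hoeffding's inequality handles them. The chain is absolutely regular, so condition (iii) of Theorem 1 holds by [18].

Nevertheless, under $\mathbb P_\mu$ there is no LDP in $\ell_\infty(\mathfrak F)$ with a good rate function. With probability $2^{-n}$, the first $n$ steps all use $Q$. On that event, for $i,j\le n$, the normalized inner product of the first $d$ coordinates of $X_i$ and $X_j$ tends a.s. to $2^{-|i-j|}$ as $d\to\infty$. Thus, for all large $d$, some $f\in\mathfrak F_d$ has $L_n(f)=1$. The decreasing closed sets

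$$\mathbf C_d=\Big\{F:\ \sup_{d'\ge d}\ \sup_{f\in\mathfrak F_{d'}}F(f)\ge1\Big\}$$

therefore satisfy $\mathbb P_\mu(L_n^{\mathfrak F}\in\mathbf C_d)\ge2^{-n}$.

If the LDP held with a good rate function $I$, there would be $F\in\bigcap_d\mathbf C_d$ with $I(F)\le\log2$. We could then choose $f_j\in\mathfrak F$ with $\mu(f_j)\to0$ and $F(f_j)>1/2$. The lower bound would give, for every $j$,

$$\liminf_{n\to\infty}\frac1n\log\mathbb P_\mu\big(L_n(f_j)>\tfrac12\big)\ge-\log2.$$

This contradicts the regularity of $\mu$.

## 3. Extension to unbounded classes.

Let now $\mathfrak F$ be a countable class whose envelope $U$ is finite everywhere and $\mu$-integrable. We consider initial laws $\beta$ such that, for every $\varepsilon>0$,

$$\lim_{K\to\infty}\limsup_{n\to\infty}\frac1n\log\mathbb P_\beta\big(L_n(U1_{\{U>K\}})>\varepsilon\big)=-\infty.\tag{3.1}$$

The infimum in (1.2) is now taken over measures with $\nu(U)<\infty$.

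**THEOREM 4.** *Assume (H2). Let $\mathfrak F$ be as above, and let $\beta$ be an admissible law satisfying (3.1). Then the conclusions of Theorem 1 and Corollary 3 remain valid.*

In the independent case one truncates the functions and applies the bounded theorem [21, Section 3]. Along a chain, truncation can destroy cancellations such as those of Example 1. We therefore truncate after applying Lemma 5.

PROOF. Only the implication (ii) ⇒ (i) of Theorem 1 needs a new argument. Fix $\varepsilon\in(0,1)$ and $a>0$. By (3.1), choose $K\ge1$ so that $\{L_n(V)>\varepsilon\}$ is $a$-negligible, where $V=U1_{\{U>K\}}$. Applying the lower bound to the open sets $\{\nu(V\wedge M)>\varepsilon\}$ and letting $M\to\infty$, we get

$$\nu(V)\le\varepsilon\quad\text{whenever }J(\nu)<a.\tag{3.2}$$

In particular, $\nu(U)<\infty$ for every $\nu$ of finite rate. Put $f^K=f1_{\{U\le K\}}$.

Apply Lemma 5 with $\delta$ so small that $\{L_n(G^c)\ge\varepsilon/K\}$ is $a$-negligible. Choose $m$ with $C\le\varepsilon(m+1)$. By Lemma 3, we can then choose $M$ so large that $\{L_n^Y(B)\ge\varepsilon/K\}$ is $a$-negligible, where

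$$B=\{w\in E^{m+1}:\ \max_iU(w_i)>M\}.$$

The functions $\tilde g_f=g_f1_{B^c}$ are bounded by $M+1$ and form a $\mu_m$-GC class. By (2.7),

$$\big|\tilde g_f(w)-\overline{f^K}(w)\big|\le\varepsilon+\bar V(w)+K\big(1_{G^c}(w_0)+1_{G^c}(w_m)+1_B(w)\big).$$

Averaging over the windows gives

$$\sup_f|L_n(f^K)-L_n^Y(\tilde g_f)|\le\varepsilon+\Big(1+\frac mn\Big)L_{n+m}(V)+2KL_n(G^c)+KL_n^Y(B)+\frac{3mK}n.$$

The right side is at most $6\varepsilon$ outside $a$-negligible events. Lemma 4 now provides a map $p$ with finite range such that, outside $a$-negligible events,

$$\sup_f|L_n(f^K-p(f)^K)|\le13\varepsilon.$$

These functions are bounded. As before, the lower bound of the LDP shows that the same inequality holds with $L_n$ replaced by any $\nu$ with $J(\nu)<a$. Since $|f-f^K|\le V$, the choice of $K$ and (3.2) give (2.9) and (2.10), with $t_f=p(f)^K$ and with $14\varepsilon$ in place of $\varepsilon$. Lemma 6 completes the proof. □

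**Concluding remarks.**

(i) For i.i.d. variables, (3.1) follows from Markov's inequality when $U$ has exponential moments of all orders. Thus Theorem 4 contains the equivalence between the LDP and the law of large numbers in [21, Theorem 4]. The criterion of Arcones [1] for i.i.d. variables allows weaker integrability, and we do not extend it to chains.

(ii) Our results concern the large deviation scale only. For moderate deviations of Markov chains we refer to [8] and [11].
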